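\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecm}{vec}

\begin{document}

\title{\textbf{The Power of Polynomial-Time Subvector Tests in Linear Instrumental Variables Regression without Kronecker Product Structure}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests on a subset of the coefficients in the linear instrumental variables model with $k$ instruments and $m_W$ nuisance coefficients that may be unidentified. Guggenberger, Kleibergen, and Mavroeidis (2024) give a closed-form test when the covariance matrix is close to a Kronecker product. Otherwise they use a search whose cost they expect to be exponential in $m_W$. We determine how much power any valid test must give up to avoid this cost. The setting is the Gaussian reduced form with a known covariance matrix that lies within a factor $k^{\theta}$ of a Kronecker product. Rates are worst-case and ignore logarithms and polynomial factors in $m_W$. With unlimited computation, a noncentrality of $k^{1/2}$ is necessary and sufficient for power. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the exponent for polynomial-time tests is exactly $\max\{1/2,\min\{\theta/2,1\}\}$ under conditional heteroskedasticity, and exactly $\max\{(1+\theta)/2,\theta\}$ when clustering is allowed. One new test attains both rates, and this needs no complexity assumption. Under the randomized exponential time hypothesis, neither exponent can be lowered by tests whose running time is the input length raised to a power $o(m_W)$. A version of the new test for i.i.d.\ data with unknown covariance matrix satisfies finite-sample size and power bounds under a fourth moment condition.
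\end{abstract}

\section{Introduction}

Inference on one coefficient in a linear instrumental variables (IV from now on) regression has to cope with the coefficients of the other endogenous regressors, which may be weakly identified. Under conditional homoskedasticity this is computationally easy. The subvector version of the Anderson and Rubin (1949) (AR) statistic is a smallest eigenvalue, and valid critical values are given by Dufour and Taamouti (2005), Guggenberger, Kleibergen, Mavroeidis, and Chen (2012), and Guggenberger, Kleibergen, and Mavroeidis (2019). See Hoekstra and Windmeijer (2026) for a recent refinement. Guggenberger, Kleibergen, and Mavroeidis (2024), GKM24 from now on, extend the eigenvalue approach to covariance matrices that have approximate Kronecker product (KP) structure.

Under general conditional heteroskedasticity (CHET) or clustering, the standard robust tests search over the $m_W$ nuisance coefficients. Examples are the projection of the statistic of Stock and Wright (2000) and the two-step tests of Chaudhuri and Zivot (2011) and Andrews (2017). GKM24 fall back on one of the latter when the data contradict KP structure. They expect the cost of the search to be exponential in $m_W$ and count its avoidance among the benefits of KP structure. Their own simulations stop at $m_W=2$. This leaves open whether the cost belongs to these particular tests or to the testing problem. Can a test that is valid without KP structure be both fast and as powerful as an exhaustive search?

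This paper answers the question at the level of rates, in the Gaussian reduced form with known covariance matrix $\Sigma$. We measure the distance from KP structure by the smallest $\kappa$ such that $G\otimes H\preceq\Sigma\preceq\kappa\,G\otimes H$ for some $G$ and $H$. Let there be $k$ IVs and suppose that $\kappa\le k^{\theta}$. We ask for the smallest exponent $a$ such that a valid test detects every alternative whose AR noncentrality exceeds $k^{a}$ times a polynomial in $m_W$. The main result, Theorem \ref{main}, gives the following values.
\begin{center}
\begin{tabular}{llcccc}\hline\hline
Tests and errors & Exponent & $\theta=0$ & $\theta=1$ & $\theta=2$ & $\theta=4$\\\hline
All tests, any $\Sigma$ & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
Polynomial time, CHET & $\max\{1/2,\min\{\theta/2,1\}\}$ & $1/2$ & $1/2$ & $1$ & $1$\\
Polynomial time, any $\Sigma$ & $\max\{(1+\theta)/2,\theta\}$ & $1/2$ & $1$ & $2$ & $4$\\\hline\hline
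\end{tabular}
\end{center}
The upper bounds are unconditional. The lower bounds in the last two rows, where they exceed $1/2$, assume that NP-complete problems have no randomized polynomial-time algorithm ($\mathrm{NP}\not\subseteq\mathrm{BPP}$).

Thus KP structure does not affect the exponent when computation is free, but it does when computation is limited. Under CHET, fast tests match exhaustive search until $\kappa$ reaches $k$. Beyond that point they lose power, and the loss stops growing at $\kappa=k^2$. With clustered errors every $\theta>0$ entails a loss, and the loss grows without bound. So heteroskedasticity and clustering, which the usual asymptotic theory treats alike, differ sharply in what a fast test can achieve.

The upper bounds come from a new test that maintains a KP approximation to $\Sigma$ and rescales it repeatedly. In each round it constructs $m_W+1$ instruments by averaging regularized efficient instruments over random values of the nuisance parameter. It has correct level for every $\Sigma$ and every strength of identification, and it involves neither a search nor a pretest. The lower bounds show that any valid test with a better exponent could be used to decide whether a graph has a clique of size $m_W$.

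The closest work in econometrics concerns the computation of particular statistics. Moreira, Newey, and Sharifvaghefi (2026) minimize the continuously updated GMM objective by algebraic methods, and Schlemper and Moreira (2026) invert robust tests exactly. With one endogenous regressor both tasks reduce to finding roots of polynomials. The rate $k^{1/2}$ is familiar from the many-IV literature, see Mikusheva and Sun (2022). Related optimization problems are known to be NP-hard (Poljak and Rohn, 1993; Gillis and Glineur, 2011). Such results concern one objective function at worst-case data and do not exclude an equally powerful test based on another statistic. Computational lower bounds for other statistical problems are given by Berthet and Rigollet (2013) and, for low-rank signals in inhomogeneous noise, by De and Kunisky (2025). Our lower bounds are closest in spirit to Zhang, Wainwright, and Jordan (2014), who place a worst-case hard problem in the design of a sparse regression. We know of no earlier result of this kind for subvector inference with weak IVs.

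The new test combines several known devices. These are split-sample instruments (Angrist and Krueger, 1995; Dufour and Jasiak, 2001), the splitting of a Gaussian observation (see Leiner et al., 2025), supermartingale tests (see Ramdas et al., 2023), the normalization used in operator scaling (Gurvits, 2004), and the volume argument behind rescaling algorithms (Dunagan and Vempala, 2008). The use of small-ball probabilities for random directions follows Luo et al.\ (2007). The averaged instruments and the bound on their variance, which give the sharp rate under CHET, appear to be new.

Section \ref{s2} introduces the model and the benchmark of unlimited computation. Section \ref{s3} presents the test, the reduction from the clique problem, and the main result. Section \ref{s4} allows for an unknown covariance matrix and nonnormal errors. Section \ref{s5} concludes, and the Appendix contains all proofs.

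Notation: $\|\cdot\|$ is the Frobenius (or Euclidean) norm, $\|\cdot\|_{op}$ the spectral norm, and $\|\cdot\|_\infty$ the largest absolute entry. We write $A\preceq B$ if $B-A$ is positive semidefinite, pd for positive definite, and $\lambda_{\min}$ for the smallest eigenvalue. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend at most on the level $\alpha$ and on a power tolerance $\eta$.

\section{Subvector Testing and the Distance from Kronecker Product Structure}\label{s2}

The model is
\begin{equation}
y=Y\beta+W\gamma+\varepsilon,\qquad Y=Z\Pi_Y+V_Y,\qquad W=Z\Pi_W+V_W,\label{model}
\end{equation}
with $n$ observations, $Z\in\R^{n\times k}$, $W\in\R^{n\times m_W}$, and $k\ge p:=m_W+1\ge2$. We test $H_0:\beta=\beta_0$ and leave $\gamma$, $\Pi_Y$, and $\Pi_W$ unrestricted. Let $X:=n^{-1/2}Z'(y-Y\beta_0,W)\in\R^{k\times p}$.\medskip

\noindent\textbf{Assumption G:} $\vecm(X)\sim N(\vecm(M),\Sigma)$, where $\Sigma\in\R^{kp\times kp}$ is known and pd.\medskip

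Assumption G holds with fixed IVs and normal reduced-form errors of known covariance, in which case $M=n^{-1/2}Z'Z(\Pi_Y(\beta-\beta_0)+\Pi_W\gamma,\Pi_W)$. It also describes the usual weak-IV limit. Under $H_0$ the possible means are those with $M(1,-\gamma')'=0$ for some $\gamma$, and under the alternative every $M$ is possible. A test has level $\alpha$ at $\Sigma$ if it rejects with probability at most $\alpha$ for every null mean.

Let $\Sigma_{jl}\in\R^{k\times k}$ be the $(j,l)$ block of $\Sigma$. For symmetric $\rho\in\R^{p\times p}$ and $b\in\R^p$ define
\[
\Phi(\rho):=\sum\nolimits_{j,l}\rho_{jl}\Sigma_{jl},\qquad \Phi_b:=\Phi(bb')=Var(Xb).
\]
For $\rho\succeq0$, the matrix $\Phi(\rho)$ is increasing in $\rho$ and in $\Sigma$. It equals $\tr(G\rho)H$ if $\Sigma=G\otimes H$. The robust subvector AR statistic and its noncentrality are
\begin{equation}
AR:=\min_{b\ne0}\,(Xb)'\Phi_b^{-1}Xb,\qquad \delta(M,\Sigma):=\min_{b\ne0}\,(Mb)'\Phi_b^{-1}Mb.\label{ar}
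\end{equation}
For fixed $b$, $(Mb)'\Phi_b^{-1}Mb$ is the squared Mahalanobis distance from $M$ to the subspace $\{M_0:M_0b=0\}$. Hence $\delta(M,\Sigma)$ is the squared distance from $M$ to the null hypothesis.

We consider two classes of covariance matrices. The class $\cS_{All}$ contains all pd matrices, as is appropriate under clustering or serial dependence. The class $\cS_{Het}$ contains the pd matrices that are finite sums
\begin{equation}
\Sigma=\sum\nolimits_i u_iu_i'\otimes z_iz_i',\qquad u_i\in\R^p,\ z_i\in\R^k.\label{het}
\end{equation}
Independent observations whose reduced-form errors $U_i$ have arbitrary covariance matrices $\Omega_i$ give $\Sigma=n^{-1}\sum_i\Omega_i\otimes Z_iZ_i'$, which is of this form. So is $E(U_iU_i'\otimes Z_iZ_i')$, the matrix studied in GKM24, because the sums (\ref{het}) form a closed convex cone. The \emph{Kronecker condition number} is
\begin{equation}
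\kappa=\kappa(\Sigma):=\min\{t\ge1:G\otimes H\preceq\Sigma\preceq t\,G\otimes H\text{ for some pd }G\in\R^{p\times p},\,H\in\R^{k\times k}\}.\label{kappa}
\end{equation}
The minimum is attained, by compactness after normalizing $\tr H=1$. Multiplying $X$ on either side by a nonsingular matrix changes none of $AR$, $\delta$, $\kappa$, or membership in $\cS_{Het}$.

\textbf{Examples. i)} KP structure means $\kappa=1$, and the approximate KP sequences of GKM24 have $\kappa\to1$. \textbf{ii)} If $f(Z_i)G\preceq\Omega_i\preceq Kf(Z_i)G$ for a positive scalar function $f$, then $\kappa\le K$, however much $f$ varies. Large values of $\kappa$ require that the relative variances or the correlations of the errors change with the IVs.

The following benchmark is proved by standard arguments.

\begin{theorem}\label{bench}
Suppose Assumption G holds and $\alpha,\eta\in(0,1)$. There are $c,C>0$ such that:

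(a) The test that rejects if $AR>\chi^2_{k,1-\alpha}$ has level $\alpha$ at every $\Sigma$. Its power is at least $1-\eta$ whenever $\delta(M,\Sigma)\ge Cp\log(k\kappa)\,k^{1/2}$.

(b) For $\Sigma=I_{kp}$, every test of level $\alpha$ has power below $\alpha+\eta$ at some $M$ with $\delta(M,\Sigma)\ge ck^{1/2}/p$.
\end{theorem}

\textbf{Comment.} The test in (a) has to solve the nonconvex problem in (\ref{ar}). When it can, the distance from KP structure enters only through a logarithm.

\section{Subvector Testing in Polynomial Time}\label{s3}

When running time is at issue, a test is a randomized algorithm that receives a rational matrix $\Sigma$ and may read the binary digits of $X$. The input length $\ell$ is the number of bits in $\Sigma$ and in the integer parts of $X$, so $\ell\ge kp$. A test runs in \emph{polynomial time} if its number of steps is bounded by a polynomial in $\ell$. No other restriction is placed on its form.

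\subsection{The Kronecker rescaling test}

The test uses $2J$ independent pieces of the data. Only their first two moments matter.\medskip

\noindent\textbf{Assumption S:} $X_1,\ldots,X_{2J}\in\R^{k\times p}$ are independent, $EX_j=(2J)^{-1/2}M$, and $Var(\vecm X_j)\preceq\Sigma$ for a known pd matrix $\Sigma$.\medskip

Under Assumption G, draw $\vecm(\zeta_j)$ i.i.d.\ $N(0,\Sigma)$ for $j\le2J$, let $\bar\zeta$ be the average of the $\zeta_j$, and put
\begin{equation}
X_j:=(2J)^{-1/2}X+\zeta_j-\bar\zeta.\label{split}
\end{equation}
These matrices are jointly normal and uncorrelated, and each has covariance matrix $\Sigma$. So Assumption S holds. Section \ref{s4} splits the sample instead.

\textbf{Definition of the test:} Let $G_0\in\R^{p\times p}$ have entries $\tr(\Sigma_{jl})$, and let $N:=p^2k^2$. For $j=0,\ldots,J-1$ carry out the following steps.
\begin{enumerate}
\item Set $H_j:=\Phi(G_j^{-1})$ and define the standardized quantities
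\[
T_j:=H_j^{-1/2}X_{2j+1}G_j^{-1/2},\qquad \Phi_{j,v}:=H_j^{-1/2}\Phi(G_j^{-1/2}vv'G_j^{-1/2})H_j^{-1/2}.
\]
\item If $j=0$, set $A_0:=k^{-1/2}I_k$. Otherwise draw fresh independent $v_0,\ldots,v_N$, uniform on the unit sphere of $\R^p$, and set
\begin{equation}
\lambda_0:=\lambda_{\min}(\Phi_{j,v_0}),\quad
\widetilde A_j:=\frac1N\sum_{l=1}^N(\Phi_{j,v_l}+\lambda_0I_k)^{-1}T_jv_lv_l',\quad
A_j:=\frac{\widetilde A_j}{\max\{1,\|\widetilde A_j\|\}}.\label{instr}
\end{equation}
\item Update
\begin{equation}
G_{j+1}:=G_j+J^{-1}X_{2j+2}'H_j^{-1/2}A_jA_j'H_j^{-1/2}X_{2j+2}.\label{update}
\end{equation}
\end{enumerate}
The Kronecker rescaling test $\varphi_{KR,\alpha}$ rejects $H_0$ if
\begin{equation}
KR:=\lambda_{\min}(G_0^{-1/2}G_JG_0^{-1/2})\ge3/\alpha.\label{kr}
\end{equation}

To choose $J$, let $\kappa_0$ be the ratio of the largest to the smallest eigenvalue of $(G_0\otimes H_0)^{-1}\Sigma$. The Appendix shows that $\kappa\le\kappa_0\le\kappa^3$. Define
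\begin{equation}
\Delta_{Het}(k,\kappa):=k^{1/2}+\min\{k,\kappa^{1/2}\},\qquad \Delta_{All}(k,\kappa):=(k\kappa)^{1/2}+\kappa.\label{rates}
\end{equation}

\begin{theorem}\label{upper}
Suppose Assumption S holds and $\alpha,\eta\in(0,1)$. There are constants $C_0$ and $C$, depending only on $\alpha$ and $\eta$, such that the following holds for all $k\ge p\ge2$.

(a) For every $J\ge1$ and every $\Sigma$, the null rejection probability of $\varphi_{KR,\alpha}$ is at most $\alpha$.

(b) Let $C_0p\log(k\kappa_0)\le J\le2C_0p\log(k\kappa_0)$. If $\cC\in\{Het,All\}$, $\Sigma\in\cS_\cC$, and
\begin{equation}
\delta(M,\Sigma)\ge Cp^4\log^3(k\kappa)\,\Delta_\cC(k,\kappa),\label{signal}
\end{equation}
then $\varphi_{KR,\alpha}$ rejects with probability at least $1-\eta$.

(c) Under Assumption G with rational $\Sigma$, the test based on (\ref{split}) with $J$ as in (b) has a polynomial-time implementation for which (a) and (b) remain true.
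\end{theorem}

\textbf{Comments. 1.} If $Mb=0$, then $b'G_jb$ grows in expectation by a factor of at most $1+1/J$ per round. This gives (a). If $\delta$ is large, each round doubles $\det G_j$ with probability bounded away from zero. That cannot continue for long unless $G_j$ grows in every direction, which gives (b).

\textbf{2.} The test does not need to know $\kappa$ or whether $\Sigma\in\cS_{Het}$. The better rate under CHET comes from the averaging in (\ref{instr}). There $\Phi_v=\sum_i(u_i'v)^2z_iz_i'$, and the inverse weight $1/((u_i'v)^2+\lambda_0)$ can be as large as $\lambda_0^{-1}$, but its mean over $v$ is only of order $\lambda_0^{-1/2}$. The mean of its square root is logarithmic, and this governs the sampling noise in the instruments.

\subsection{A reduction from the clique problem}

A clique in a graph is a set of pairwise adjacent vertices. We encode a graph in $(M,\Sigma)$ so that the nuisance coefficients correspond to the vertices of a candidate clique.

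\begin{proposition}\label{reduction}
Take a graph with $B$ vertices and at least one edge, and let $2\le m_W\le B$ and $R:=6B^2$. Let $k$ and $K$ be integers with $\min\{k,K^{1/2}\}\ge R^6$, and put
\[
\underline\Delta_{Het}:=\min\{k,K^{1/2}\},\qquad\underline\Delta_{All}:=\max\{K,(kK)^{1/2}\}.
\]
For each $\cC\in\{Het,All\}$ one can construct, in time polynomial in $k$ and $\log K$, a nonrandom rational $\Sigma\in\cS_\cC$ with $\kappa(\Sigma)\le K$ and a possibly random rational $M$ with the following properties.

(a) If the graph has no clique of size $m_W$, then $\delta(M,\Sigma)\ge R^{-19}\underline\Delta_\cC$ for every realization of $M$.

(b) If it has one, and $X$ satisfies Assumption G given $M$, then the law of $X$ is within total variation distance $2/R$ of a mixture of null distributions with covariance matrix $\Sigma$.
\end{proposition}

\textbf{Comment.} In the construction for $\cS_{Het}$ the rows of $X$ are independent. In the one for $\cS_{All}$ they form independent clusters of at most $R$ rows. Both arise in (\ref{model}) with $n=k$ and $Z=k^{1/2}I_k$, where $X=(y-Y\beta_0,W)$. So the lower bounds are not caused by reducing these data to $X$.

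\subsection{Main result}

Fix $\alpha\in(0,1)$, $\theta\ge0$, and $\cC\in\{Het,All\}$. Consider a test that is defined for all $k>m_W\ge1$. We say that it \emph{attains the exponent} $a$ if there are $\eta>0$ and a polynomial $g$ such that, at every rational $\Sigma\in\cS_\cC$ with $\kappa(\Sigma)\le k^\theta$, it has level $\alpha$ and has power at least $\alpha+\eta$ whenever
\[
\delta(M,\Sigma)\ge g(m_W)\,k^a.
\]
Define
\begin{equation}
a_{Het}(\theta):=\max\{1/2,\min\{\theta/2,1\}\},\qquad a_{All}(\theta):=\max\{(1+\theta)/2,\theta\}.
\end{equation}

We use two standard hypotheses. In both, algorithms may be randomized and may err with probability $1/3$.\medskip

\noindent\textbf{Assumption NP:} $\mathrm{NP}\not\subseteq\mathrm{BPP}$.\smallskip

\noindent\textbf{Assumption ETH} (randomized exponential time hypothesis)\textbf{:} For some $s>0$, no algorithm decides the satisfiability of 3-CNF formulas in $r$ variables in time $O(2^{sr})$.\medskip

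Consider the problem of deciding whether a graph with $B$ vertices has a clique of size $m$. Under Assumption NP it has no algorithm with running time polynomial in $B$ (Karp, 1972). Under Assumption ETH it has none with running time $g(m)B^{o(m)}$ for any computable function $g$ (Chen et al., 2006; Cygan et al., 2015, Theorem 14.21). The reductions behind these facts are deterministic, so they apply to randomized algorithms.

\begin{theorem}\label{main}
Suppose Assumption G holds. Let $\alpha\in(0,1)$, $\theta\ge0$, and $\cC\in\{Het,All\}$.

(a) The infimum of the exponents attained by arbitrary tests is $1/2$.

(b) The polynomial-time test $\varphi_{KR,\alpha}$, which depends on neither $\theta$ nor $\cC$, attains every exponent $a>a_\cC(\theta)$.

(c) Under Assumption NP, no polynomial-time test attains an exponent $a<a_\cC(\theta)$.

(d) Under Assumption ETH, no test with running time $g(m_W)\ell^{o(m_W)}$ attains an exponent $a<a_\cC(\theta)$. In this part $g$ may be any computable function, both in the running time and in the definition of attaining an exponent.
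\end{theorem}

\textbf{Comments. 1.} Because $g$ is arbitrary in (d), the gap is not a matter of constants that depend on $m_W$. A better exponent of $k$ in the power bound has to be paid for in the exponent of the running time.

\textbf{2.} The order $m_W$ in (d) is the right one. For rational $X$, the event $AR\le t$ says that a polynomial inequality of degree $2k$ has a solution on the unit sphere of $\R^p$. This can be decided in time $\ell^{O(m_W)}$ (Renegar, 1992). Rounding $X$ is harmless: $AR^{1/2}$ is a Mahalanobis distance, and the proof of Theorem \ref{bench}(a) allows any critical value $k+O(k^{1/2})$. For the same reason, (c) implies that under Assumption NP the minimum in (\ref{ar}) cannot be computed to within $\pm1$ in polynomial time, even on $\cS_{Het}$.

\textbf{3.} The lower bounds are worst-case statements over $\Sigma$, and they use designs in which $k$ is much larger than $m_W$. They do not say that a given empirical design is hard.

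\section{Unknown Covariance Matrix and Nonnormal Errors}\label{s4}

Now let the observations be i.i.d.\ with distribution $F$ and $E_FZ_i\varepsilon_i=0$. Put
\[
x_i:=(y_i-Y_i'\beta_0,W_i')',\quad f_i:=x_i\otimes Z_i,\quad \Sigma_F:=E_Ff_if_i',\quad M_F:=n^{1/2}E_FZ_ix_i'.
\]
The matrix $\Sigma_F$ is an uncentered second moment of observed variables, so no residuals are needed. Let $\widehat\Sigma$ be twice the average of $f_if_i'$ over the first $\lceil n/2\rceil$ observations, and choose $J$ from $\widehat\Sigma$ as in Theorem \ref{upper}(b). From the other observations form $2J$ disjoint groups of size $r:=\lfloor\lfloor n/2\rfloor/(2J)\rfloor$. Let $X_j$ be $r^{-1/2}$ times the sum of $Z_ix_i'$ over group $j$. The feasible test is (\ref{kr}) with $\widehat\Sigma$ in place of $\Sigma$. It does not reject if $\widehat\Sigma$ is singular or $r=0$.

\begin{corollary}\label{feasible}
Let $\alpha,\eta\in(0,1)$. Suppose $\Sigma_F$ is pd and $\omega_n:=8E_F(f_i'\Sigma_F^{-1}f_i)^2/n$ is finite. Under $H_0$ the feasible test rejects with probability at most $\alpha+\omega_n$. There is a $C$ such that, with $\kappa=\kappa(\Sigma_F)$, it rejects with probability at least $1-\eta-\omega_n$ whenever
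\[
\delta(M_F,\Sigma_F)\ge Cp^4\log^3(k\kappa)\,\Delta_{Het}(k,\kappa).
\]
For $n$ i.i.d.\ clusters the same holds with $\Delta_{All}$ in place of $\Delta_{Het}$, once $f_i$ and $Z_ix_i'$ are replaced by their sums within clusters.
\end{corollary}

\textbf{Comment.} If the entries of $\Sigma_F^{-1/2}f_i$ have bounded fourth moments, then $\omega_n=O(k^2p^2/n)$. Whenever $kp=o(n^{1/2})$, the asymptotic size is then at most $\alpha$, with no restriction on $\gamma$, $\Pi_W$, or $\kappa$.

\section{Conclusion}\label{s5}

We have determined the rate at which the power of polynomial-time subvector tests deteriorates as the covariance matrix moves away from KP structure, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Under CHET the search over nuisance parameters can be avoided at no cost in the exponent as long as $\kappa\le k$, and at a bounded cost thereafter. Under clustering neither statement is true.

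The results concern rates. We have not optimized the constants or the factor $p^4$ in Theorem \ref{upper}, and we report no simulations. In particular, we do not claim that $\varphi_{KR,\alpha}$ improves on the test of GKM24 when $k$ and $m_W$ are small enough for a grid search. Two problems remain open: the sharp dependence on $m_W$, especially when $k-m_W$ is small, and whether a test without randomization or sample splitting can attain the same rates.

\appendix
\section{Appendix}

Section \ref{a1} collects technical lemmas. Sections \ref{a2} to \ref{a6} prove the results in the order in which they were stated.

\subsection{Technical lemmas}\label{a1}

In Lemmas \ref{ball} to \ref{directions} we assume that $\Sigma$ is standardized so that
\begin{equation}
\Phi(I_p)=I_k.\label{std}
\end{equation}
Then $\Phi_v\preceq I_k$ for unit vectors $v$. Also $\Sigma\preceq pI_{kp}$. Indeed, if $A$ has columns $a_1,\ldots,a_p$, then $\|\Sigma^{1/2}\vecm A\|\le\sum_j(a_j'\Sigma_{jj}a_j)^{1/2}\le\sum_j\|a_j\|\le p^{1/2}\|A\|$.

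Let $v$ be uniform on the unit sphere of $\R^p$ and let $u$ be a unit vector. Then $P(|u'v|\le t)\le p^{1/2}t$. For $p=2$ the probability is $(2/\pi)\arcsin t\le t$, and for $p\ge3$ the density of $u'v$ is at most $(p/(2\pi))^{1/2}$. It follows that $Eh(|u'v|)\le p^{1/2}\int_0^1h(t)dt$ for nonnegative nonincreasing $h$. Thus, for $x>0$,
\begin{equation}
E\frac1{(u'v)^2+x}\le\frac\pi2\Big(\frac px\Big)^{1/2},\qquad
E\frac1{((u'v)^2+x)^{1/2}}\le p^{1/2}\log(1+2x^{-1/2}).\label{sphere}
\end{equation}

If $\Sigma\in\cS_{Het}$, take $\|u_i\|=1$ in (\ref{het}) and let $\cZ$ be the matrix with rows $z_i'$. By (\ref{std}), $\cZ'\cZ=I_k$, and so
\begin{equation}
\Phi_v+xI_k=\cZ'D\cZ,\qquad D:=Diag\{d_i\},\quad d_i:=(u_i'v)^2+x.\label{dil}
\end{equation}
We use three consequences of $\cZ'\cZ=I_k$:
\begin{equation}
(\cZ'D\cZ)^{-1}\preceq\cZ'D^{-1}\cZ,\quad
\cZ'D^{1/2}\cZ\preceq(\cZ'D\cZ)^{1/2},\quad
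(\cZ'D\cZ)^{-1/2}\preceq\cZ'D^{-1/2}\cZ.\label{jensen}
\end{equation}
The first holds because $D^{1/2}\cZ(\cZ'D\cZ)^{-1}\cZ'D^{1/2}\preceq I$. The second follows from $(\cZ'D^{1/2}\cZ)^2\preceq\cZ'D\cZ$ and the monotonicity of the matrix square root. The third follows by inverting the second and applying the first to $D^{1/2}$.

\begin{lemma}\label{ball}
Let $\nu:=\min\{k,\kappa^{1/2}\}$ if $\cC=Het$ and $\nu:=\kappa^{1/2}$ if $\cC=All$. If $\Sigma\in\cS_\cC$ satisfies (\ref{std}), then $P(\lambda_{\min}(\Phi_v)\le x)\le\pi\nu(px)^{1/2}$ for all $x>0$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{ball}.} Take $G$ and $H$ as in (\ref{kappa}), scaled so that $\tr G=1$. Then $I_k=\Phi(I_p)\preceq\kappa H$ and $\Phi_v\succeq(v'Gv)H$, so $\lambda_{\min}(\Phi_v)\ge v'Gv/\kappa$. The quantity $v'Gv$ is a convex combination of terms $(u'v)^2$ with unit vectors $u$. By the inequalities of Markov and Jensen and by (\ref{sphere}),
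\[
P(v'Gv\le\kappa x)\le2\kappa x\,E(v'Gv+\kappa x)^{-1}\le\pi(p\kappa x)^{1/2}.
\]
If $\Sigma\in\cS_{Het}$, then (\ref{sphere})--(\ref{jensen}) and $\sum_i\|z_i\|^2=k$ also give
\[
P(\lambda_{\min}(\Phi_v)\le x)\le2x\,E\tr(\Phi_v+xI_k)^{-1}\le2x\sum\nolimits_i\|z_i\|^2Ed_i^{-1}\le\pi k(px)^{1/2}.\quad\square
\]

For $x>0$ define $\Psi_v:=(\Phi_v+xI_k)^{-1}$, $L_v:=vv'\otimes\Psi_v$, and $\overline L:=EL_v$. The nonzero eigenvalues of $\Sigma^{1/2}L_v\Sigma^{1/2}$ are those of $\Psi_v\Phi_v$ and so lie in $(0,1]$. Hence every average $L$ of matrices $L_v$ satisfies
\begin{equation}
0\preceq L\preceq x^{-1}I_{kp},\qquad L\Sigma L\preceq L,\qquad\tr(L\Sigma)\le k.\label{basic}
\end{equation}
These facts alone give $\|\overline L\|_{op}\le1/x$ and $\tr(\overline L\Sigma\overline L)\le k/x$. Under CHET both bounds can be much improved.

\begin{lemma}\label{average}
If $\Sigma\in\cS_{Het}$ satisfies (\ref{std}), then
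\[
\|\overline L\|_{op}\le(\pi/2)(p/x)^{1/2}\quad\text{and}\quad\tr(\overline L\Sigma\overline L)\le pk\log^2(1+2x^{-1/2}).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{average}.} For $A\in\R^{k\times p}$, (\ref{sphere})--(\ref{jensen}) give
\[
\vecm(A)'\overline L\vecm(A)=E(Av)'\Psi_vAv\le\sum\nolimits_iE\frac{(z_i'Av)^2}{d_i}\le\frac\pi2\Big(\frac px\Big)^{1/2}\sum\nolimits_i\|A'z_i\|^2.
\]
The last sum equals $\|A\|^2$, which proves the first bound.

For the second, write $h:=p^{1/2}\log(1+2x^{-1/2})$ and let $E_v$ denote expectation over $v$. Let $\vecm(\Xi)\sim N(0,\Sigma)$ be independent of $v$. We have $\overline L\vecm(\Xi)=\vecm(E_v\Psi_v\Xi vv')$. By $\cZ'\cZ=I_k$, the Cauchy--Schwarz inequality, and $E_vd_i^{-1/2}\le h$,
\[
\|\overline L\vecm\Xi\|^2=\sum\nolimits_i\|E_v[(z_i'\Psi_v\Xi v)v]\|^2\le h\sum\nolimits_iE_v[d_i^{1/2}(z_i'\Psi_v\Xi v)^2].
\]
Given $v$, the mean of $(z_i'\Psi_v\Xi v)^2$ is $z_i'\Psi_v\Phi_v\Psi_vz_i\le z_i'\Psi_vz_i$. Taking expectations over $\Xi$ and using the last two inequalities in (\ref{jensen}), we obtain
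\[
\tr(\overline L\Sigma\overline L)\le hE_v\tr(\Psi_v\cZ'D^{1/2}\cZ)\le hE_v\tr(\Psi_v^{1/2})\le hE_v\tr(\cZ'D^{-1/2}\cZ)\le h^2k.\quad\square
\]

\begin{lemma}\label{directions}
Let $\Sigma\in\cS_\cC$ satisfy (\ref{std}), let $\widetilde M\in\R^{k\times p}$ be nonzero, and put $\mu:=\vecm\widetilde M$. Draw $v_0,\ldots,v_N$ independently and uniformly on the sphere, with $N=p^2k^2$. Let $x:=\lambda_{\min}(\Phi_{v_0})$ and $L:=N^{-1}\sum_{l=1}^NL_{v_l}$. There are absolute constants $c_1,C_1>0$ such that, with probability at least $c_1$,
\[
S:=\mu'L\mu\ge\delta(\widetilde M,\Sigma)/16\quad\text{and}\quad Q:=\|L\mu\|^2+\tr(L\Sigma L)\le C_1(\Lambda S+V).
\]
Here $(\Lambda,V):=(p\kappa,pk\kappa)$ if $\cC=All$, and $(\Lambda,V):=(p\min\{k,\kappa^{1/2}\},pk\log^2k)$ if $\cC=Het$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{directions}.} Write $\widetilde\delta:=\delta(\widetilde M,\Sigma)$ and $\overline F(t):=P(\lambda_{\min}(\Phi_v)\ge t)$. By Lemma \ref{ball}, $x<(16\pi^2p\nu^2)^{-1}$ has probability at most $1/4$. The same is true of $\overline F(x)<1/4$, because $\overline F(x)$ is a $p$-value. So with probability at least $1/2$,
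\begin{equation}
(16\pi^2p\nu^2)^{-1}\le x\le1\quad\text{and}\quad\overline F(x)\ge1/4.\label{goodx}
\end{equation}
Condition on such a $v_0$. Call $v$ good if $\lambda_{\min}(\Phi_v)\ge x$. For good $v$ we have $\Psi_v\succeq\Phi_v^{-1}/2$, and therefore $\mu'L_v\mu\ge\widetilde\delta/2$.

Let $\cC=All$. The fraction of good vectors among $v_1,\ldots,v_N$ has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. In that event $S\ge\widetilde\delta/16$. By (\ref{basic}) and (\ref{goodx}), $Q\le(S+k)/x\le16\pi^2p\kappa(S+k)$.

Let $\cC=Het$. Then $\overline S:=\mu'\overline L\mu\ge\widetilde\delta/8$, and $Nx\ge p/(16\pi^2)$ because $\nu\le k$. Since $\Psi_v\succeq I_k/2$, we also have $\overline S\ge\|\mu\|^2/(2p)$. Hence $0\le\mu'L_v\mu\le\|\mu\|^2/x\le2p\overline S/x$, and
\[
ES^2\le\overline S^2(1+2p/(Nx))\le(1+32\pi^2)\overline S^2.
\]
By the Paley--Zygmund inequality, $P(S\ge\overline S/2)\ge c_2:=1/(4+128\pi^2)$. Next, for any fixed vector $w$, independence of the $v_l$ and $L_v^2\preceq L_v/x$ give $E\|Lw\|^2\le\|\overline Lw\|^2+w'\overline Lw/(Nx)$. Apply this to $\mu$ and to each column of $\Sigma^{1/2}$, and sum. By (\ref{basic}), Lemma \ref{average}, (\ref{goodx}), and $p,\nu\le k$,
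\[
EQ\le\|\overline L\|_{op}\overline S+\tr(\overline L\Sigma\overline L)+(\overline S+k)/(Nx)\le C_2(p\nu\overline S+pk\log^2k)
\]
for an absolute constant $C_2$. By Markov's inequality, the events $S\ge\overline S/2$ and $Q\le(2/c_2)EQ$ hold together with probability at least $c_2/2$. They imply both claims. $\square$\medskip

The last lemma is a variant of the usual calculation for random signs, see Ingster and Suslina (2003). Write $\chi^2(P_1,P_0):=E_{P_0}(dP_1/dP_0)^2-1$. Recall that $1+\chi^2$ is multiplicative over product measures and that the total variation distance is at most $(\chi^2)^{1/2}/2$.

\begin{lemma}\label{signs}
Let $P_\mu:=\frac12N(\mu,I)+\frac12N(-\mu,I)$. If $\mu=\mu_0+d$ with $d'\mu_0=0$ and $h:=\|d\|\le1$, then $\chi^2(P_\mu,P_{\mu_0})\le5h^2\min\{1,\|\mu\|^2\}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{signs}.} The likelihood ratio at $w$ is $e^{-h^2/2}[\cosh(d'w)+\tanh(\mu_0'w)\sinh(d'w)]$. Under $P_{\mu_0}$, $d'w\sim N(0,h^2)$ is independent of $\mu_0'w$. Therefore
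\[
1+\chi^2(P_\mu,P_{\mu_0})=\cosh(h^2)+\sinh(h^2)E\tanh^2(\mu_0'w).
\]
We have $E\tanh^2(\mu_0'w)\le\min\{1,\|\mu_0\|^2+\|\mu_0\|^4\}\le2\min\{1,\|\mu\|^2\}$. The claim now follows from $\sinh(h^2)\le2h^2$, $\cosh(h^2)\le1+h^4$, and $h^2\le\min\{1,\|\mu\|^2\}$. $\square$

\subsection{Proof of Theorem \ref{bench}}\label{a2}

(a) If $Mb=0$, then $AR\le(Xb)'\Phi_b^{-1}Xb\sim\chi^2_k$, which gives the level. For the power we may assume $I_{kp}\preceq\Sigma\preceq\kappa I_{kp}$ by invariance. For unit $b$, and unit $u$ in the $p$-dimensional column space of $M$, let
\[
\xi(b):=\Phi_b^{-1/2}(X-M)b\sim N(0,I_k),\quad\mu(b):=\Phi_b^{-1/2}Mb,\quad w(b,u):=\Phi_b^{-1/2}u/\|\Phi_b^{-1/2}u\|.
\]
With probability at least $1-\eta/2$ we have $\|X-M\|^2\le2\kappa kp/\eta$. Since $I_k\preceq\Phi_b\preceq\kappa I_k$, on this event $\|\xi(b)\|^2$ and $w(b,u)'\xi(b)$ are Lipschitz in $(b,u)$ with constant at most $(k\kappa)^C$. Put $t:=p\log(k\kappa)$. The pairs $(b,u)$ have a net of mesh $(k\kappa)^{-C}$ whose cardinality has logarithm $O(t)$. At each point of the net apply $P(\chi^2_k\le k-2(kx)^{1/2})\le e^{-x}$ and $P(N(0,1)\le-(2x)^{1/2})\le e^{-x}$, with $x$ a large multiple of $t$. A union bound shows that, with probability at least $1-\eta$,
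\[
\|\xi(b)\|^2\ge k-C(kt)^{1/2}\quad\text{and}\quad w(b,u)'\xi(b)\ge-Ct^{1/2}\quad\text{for all }(b,u).
\]
The direction of $\mu(b)$ is of the form $w(b,u)$. So, for all $b$,
\[
\|\mu(b)+\xi(b)\|^2\ge\|\mu(b)\|^2-Ct^{1/2}\|\mu(b)\|+k-C(kt)^{1/2}\ge k+\delta/2-Ctk^{1/2}.
\]
This exceeds $\chi^2_{k,1-\alpha}=k+O(k^{1/2})$ when $\delta$ is a large enough multiple of $tk^{1/2}$.

(b) Let $r:=\lfloor k/p\rfloor\ge k/(2p)$ and $\delta:=ck^{1/2}/p$ with $c\le1/2$. Give each column of $M$ exactly $r$ nonzero entries, in rows not used by the other columns. Let these entries be $\pm(\delta/r)^{1/2}$ with independent fair signs. Then $\delta(M,I_{kp})=\delta$. By Lemma \ref{signs} with $\mu_0=0$, the resulting law of $X$ satisfies $1+\chi^2\le\exp(5p\delta^2/r)\le\exp(10c^2)$ relative to the null distribution with $M=0$. For small $c$ the average power is therefore below $\alpha+\eta$. $\square$

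\subsection{Proof of Theorem \ref{upper}}\label{a3}

Write $M_1:=(2J)^{-1/2}M$, and let $E_j$ denote expectation given rounds $0,\ldots,j-1$.

\textbf{Part (a).} For any $b$ we have $bb'\preceq(b'G_jb)G_j^{-1}$, so $\Phi_b\preceq(b'G_jb)H_j$. Also $\|A_j\|\le1$, and $X_{2j+2}$ is independent of $(G_j,A_j)$. Thus (\ref{update}) gives
\begin{equation}
E_j\,b'G_{j+1}b\le(1+J^{-1})\,b'G_jb+J^{-1}b'M_1'H_j^{-1}M_1b.\label{drift}
\end{equation}
Under $H_0$ take $b\neq0$ with $Mb=0$. Then $E\,KR\le E\,b'G_Jb/b'G_0b\le e$, and so
\begin{equation}
P(KR\ge t)\le e/t\quad\text{for all }t>0.\label{markov}
\end{equation}
Taking $t=3/\alpha$ proves (a).

\textbf{Part (b).} We prove the stronger claim
\begin{equation}
P(KR\ge4/\alpha)\ge1-3\eta/4.\label{strong}
\end{equation}
Take $G$ and $H$ as in (\ref{kappa}) with $\tr H=1$. Since $b'G_0b=\tr\Phi_b$, we have
\begin{equation}
G\preceq G_0\preceq\kappa G,\qquad\tr(GG_j^{-1})H\preceq H_j\preceq\kappa\tr(GG_j^{-1})H.\label{sandwich}
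\end{equation}
For $j=0$ these inequalities give $\kappa_0\le\kappa^3$, and $\kappa\le\kappa_0$ holds by definition. Therefore
\begin{equation}
C_0p\log(k\kappa)\le J\le6C_0p\log(k\kappa).\label{Jrange}
\end{equation}
We choose $C_0$ in Step 3, and the constant in (\ref{signal}) after $C_0$.

\emph{Step 1: in each round $j\ge1$, $\det G_{j+1}\ge2\det G_j$ with conditional probability at least $c_*:=3c_1/8$.} Condition on the earlier rounds. Multiply all data matrices by $H_j^{-1/2}$ on the left and $G_j^{-1/2}$ on the right. Within this step, let $\Sigma$ denote the correspondingly transformed matrix. It satisfies (\ref{std}) and has the same class and the same $\kappa$ as before. The transformed mean $\widetilde M$ has noncentrality $\delta/(2J)$, where $\delta$ is the left side of (\ref{signal}). Let $T$ and $T^*$ be the transformed $X_{2j+1}$ and $X_{2j+2}$. In the notation of Lemma \ref{directions}, $a:=\vecm\widetilde A_j=L\vecm T$.

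Condition further on directions for which the conclusion of Lemma \ref{directions} holds. Then $S\ge\delta/(32J)$. By (\ref{Jrange}) and the definitions of $\Lambda$ and $V$,
\[
J\big(pJ\Lambda+(pJV)^{1/2}\big)\le C'p^4\log^3(k\kappa)\,\Delta_\cC(k,\kappa),
\]
where $C'$ depends only on $C_0$. So (\ref{signal}) makes $S$ as large a multiple of $pJ\Lambda+(pJV)^{1/2}$ as we wish. Because $Q\le C_1(\Lambda S+V)$, we can thereby ensure that
\begin{equation}
S\ge16\quad\text{and}\quad S^2\ge36\,pJ\max\{1,4Q\}.\label{enough}
\end{equation}
The variable $a'\mu$ has mean $S$ and, by (\ref{basic}), variance at most $\mu'L\Sigma L\mu\le S$. Also $E\|a\|^2\le Q$. By the inequalities of Chebyshev and Markov, $a'\mu\ge S/2$ and $\|a\|^2\le4Q$ hold together with probability at least $1/2$. In that event (\ref{enough}) gives
\[
\tr(A_j'\widetilde M)=a'\mu/\max\{1,\|a\|\}\ge3(pJ)^{1/2}.
\]
Given $A_j$, the variance of $\tr(A_j'T^*)$ is at most $p$, because $\Sigma\preceq pI_{kp}$. So with probability at least $3/4$ we have $\tr(A_j'T^*)\ge(pJ)^{1/2}$. As $A_j'T^*$ is $p\times p$, this implies $\|A_j'T^*\|^2\ge J$, and then
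\[
\det G_{j+1}/\det G_j=\det(I_p+J^{-1}T^{*\prime}A_jA_j'T^*)\ge1+\|A_j'T^*\|^2/J\ge2.
\]

\emph{Step 2: the determinant cannot grow much before $G_j$ is large in every direction.} Let $\tau$ be the first $j$ with $G_j\succeq(4/\alpha)G_0$, and put $\tau:=J$ if there is no such $j<J$. Let $\Gamma:=G+M_1'H^{-1}M_1$. For $j<\tau$ there is a $b$ with $b'G_jb<(4\kappa/\alpha)b'Gb$. Hence $\tr(GG_j^{-1})\ge\alpha/(4\kappa)$, and $H_j^{-1}\preceq(4\kappa/\alpha)H^{-1}$ by (\ref{sandwich}). Iterating (\ref{drift}) for the process stopped at $\tau$ yields
\[
EG_\tau\preceq e\big(G_0+(4\kappa/\alpha)M_1'H^{-1}M_1\big)\preceq(11\kappa/\alpha)\Gamma.
\]
With probability at least $1-\eta/4$, Markov's inequality and the inequality of arithmetic and geometric means then give
\begin{equation}
\det(\Gamma^{-1}G_\tau)^{1/p}\le\tr(\Gamma^{-1}G_\tau)/p\le44\kappa/(\alpha\eta).\label{top}
\end{equation}

Next we compare $\Gamma$ with $G_1$. By (\ref{sandwich}), $H_0\preceq\kappa pH$, so $G_1\succeq G+(Jk\kappa p)^{-1}X_2'H^{-1}X_2$. With probability at least $1-\eta/4$ we have $\|H^{-1/2}(X_2-M_1)G^{-1/2}\|^2\le4\kappa kp/\eta$. In that event
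\begin{equation}
\Gamma\preceq(1+8\kappa kp/\eta)G+2X_2'H^{-1}X_2\preceq(9J\kappa kp/\eta)G_1.\label{bottom}
\end{equation}
Together, (\ref{top}), (\ref{bottom}), and $p\le k$ give
\begin{equation}
\log\frac{\det G_\tau}{\det G_1}\le p\log\frac{396J\kappa^2kp}{\alpha\eta^2}\le p\log(J/p)+C''p\log(k\kappa),\label{cap}
\end{equation}
where $C''$ depends only on $\alpha$ and $\eta$.

\emph{Step 3: conclusion.} The sequence $G_j$ is nondecreasing. By Step 1, the number of rounds $1\le j\le J-1$ that double the determinant stochastically dominates a binomial variable with parameters $J-1$ and $c_*$. For $C_0$ large, with probability at least $1-\eta/4$,
\begin{equation}
\log(\det G_J/\det G_1)\ge c_*J/4.\label{growth}
\end{equation}
By (\ref{Jrange}), the right side of (\ref{cap}) is at most $J[(p/J)\log(J/p)+C''/C_0]$, and $J/p\ge C_0\log2$. For $C_0$ large this is less than $c_*J/4$. So (\ref{cap}) and (\ref{growth}) together force $\tau<J$, and then $G_J\succeq G_\tau\succeq(4/\alpha)G_0$. This proves (\ref{strong}).

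\textbf{Part (c).} Let $P_\ell$ denote a polynomial in $\ell$ that may change from line to line. The eigenvalues of $\Sigma$ lie in $[2^{-P_\ell},2^{P_\ell}]$, so $J,N\le P_\ell$. An admissible $J$ can be found from an approximation to $\kappa_0$. Generate the $\zeta_j$ and the directions from standard normal vectors. Outside an event of probability at most $\min\{\alpha/20,\eta/4\}$, all these vectors have norms in $[2^{-P_\ell},2^{P_\ell}]$, and then $\|X_j\|\le2^{P_\ell}$. Since $\lambda_{\min}(H_j)\ge\lambda_{\min}(\Sigma)/\|G_j\|_{op}$, we have
\[
G_j\succeq G_0,\qquad\|G_{j+1}\|_{op}\le\|G_j\|_{op}\big(1+\|X_{2j+2}\|^2/\lambda_{\min}(\Sigma)\big).
\]
Thus all $G_j$, $H_j$, and $\Phi_{j,v}$ have eigenvalues in $[2^{-P_\ell},2^{P_\ell}]$. Near such matrices, inverses, square roots, and smallest eigenvalues are Lipschitz with constant $2^{P_\ell}$, and they can be computed to $t$ digits in time polynomial in $\ell$ and $t$. The normalization in (\ref{instr}) is Lipschitz as well. So $J$ rounds amplify rounding errors by at most $2^{P_\ell}$, and polynomially many digits give $KR$ to within $0.1$. Stop the computation without rejecting if it exceeds the resulting time bound. By (\ref{markov}), the null rejection probability is at most $e\alpha/2.9+\alpha/20<\alpha$. By (\ref{strong}), the power is at least $1-\eta$. $\square$

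\subsection{Proof of Proposition \ref{reduction}}\label{a4}

\subsubsection{Encoding the graph}

Label the vertices $1,\ldots,B$. Write $b=(b_0,\ldots,b_{m_W})'$, with unit coordinate vectors $e_0,\ldots,e_{m_W}$. A \emph{constraint} is a pair $(f,\cI)$ consisting of a vector in $\R^p$ and a set of integers. We use the constraints
\[
(e_j,\{1,\ldots,B\})\ \text{ for }1\le j\le m_W,\qquad
(Be_j+e_l,\{Bx+x':\{x,x'\}\text{ is an edge}\})\ \text{ for }1\le j<l\le m_W.
\]
There are at most $R$ constraints, and $R\ge\max\{p,24\}$. Each has $1\le|\cI|\le R$. For $i\in\cI$ we have $1+|i|\le R$ and $\|f-ie_0\|\le R$.

\begin{lemma}\label{encode}
If there is a clique of size $m_W$, then some $b^*$ with $b_0^*=1$ has $f'b^*\in\cI$ for every constraint. If there is none, then for every $b$ with $\|b\|_\infty=1$ some constraint satisfies
\begin{equation}
|f'b-ib_0|\ge1/R\quad\text{for all }i\in\cI.\label{violate}
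\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{encode}.} For the first claim let $b_1^*,\ldots,b^*_{m_W}$ be the vertices of a clique. For the second, suppose (\ref{violate}) fails for every constraint. Then there are vertices $x_j$ with $|b_j-x_jb_0|<1/R$. This gives $1\le B|b_0|+1/R$, so $|b_0|\ge1/(2B)$. For $j<l$ there is an edge $\{x,x'\}$ with $|Bb_j+b_l-(Bx+x')b_0|<1/R$. Hence
\[
|Bx_j+x_l-(Bx+x')|<2B(B+2)/R<1.
\]
The left side is an integer, so it is zero and $(x_j,x_l)=(x,x')$. Thus $x_1,\ldots,x_{m_W}$ form a clique. $\square$\medskip

In both constructions below, the rows of $X$ that are not specified are independent $N(0,I_p)$ vectors. We use that $(Mb)'\Phi_b^{-1}Mb$ is a sum of nonnegative contributions from independent blocks of rows. We also use that $\kappa(\Sigma)$ is at most the ratio of the extreme eigenvalues of $\Sigma$. Note that any $M_0$ with $M_0b^*=0$ is a null mean, because $b_0^*=1$.

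\subsubsection{Conditional heteroskedasticity}

Let $q:=\lfloor\underline\Delta_{Het}/(8R)\rfloor$, so that $q\ge\underline\Delta_{Het}/(16R)\ge2R^3$. Let $s:=R^{-5}/\lceil q^{1/2}\rceil$. There are $8q$ points $w\in(q^{-1}\mathbb Z)^2$ with $\|w\|_\infty=1$. For each constraint $(f,\cI)$ retain those that satisfy
\begin{equation}
|w_2-iw_1|\ge1/(2R^2)\quad\text{for all }i\in\cI.\label{retain}
\end{equation}
For each retained $w$, give $X$ an independent row with distribution
\[
N\big(s(w_1e_0+w_2f),\ uu'+q^{-2}I_p\big),\qquad u:=w_1f-w_2e_0.
\]
This uses at most $8qR\le k$ rows. The rows are independent, so $\Sigma\in\cS_{Het}$. Since $\|u\|^2\le R$, we have $\kappa(\Sigma)\le(R+1)q^2\le K$.

Suppose there is no clique. Let $\|b\|_\infty=1$ and take a constraint that satisfies (\ref{violate}). Put $\psi:=(b_0,f'b)'$ and $t:=\|\psi\|_\infty$. Then $t\le R$, and (\ref{violate}) gives $t\ge R^{-2}$. One of the $8q$ points has $\|w-\psi/t\|_\infty\le1/q$. It is retained, because $|w_2-iw_1|\ge R^{-2}-R/q\ge1/(2R^2)$ for all $i\in\cI$. Moreover $w'\psi\ge t(1-2/q)\ge t/2$ and $|u'b|=|w_1\psi_2-w_2\psi_1|\le2t/q$. As $\|b\|^2\le R$, the contribution of this row is
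\[
\frac{s^2(w'\psi)^2}{(u'b)^2+\|b\|^2/q^2}\ge\frac{s^2q^2}{16+4R/t^2}\ge\frac{s^2q^2}{R^6}\ge\frac q{4R^{16}}\ge\frac{\underline\Delta_{Het}}{R^{19}}.
\]
This proves (a).

Suppose there is a clique. At $b^*$, every constraint has $\psi=(1,i)'$ for some $i\in\cI$. So $|w'\psi|\le R$, and $|u'b^*|\ge1/(2R^2)$ by (\ref{retain}). Each row contributes at most $4s^2R^6$, and the total is at most $32qs^2R^7\le32R^{-3}$. Hence some null mean lies within Mahalanobis distance $(32R^{-3})^{1/2}$ of $M$. The total variation distance between the two normal laws is at most half of this, which is less than $2/R$. This proves (b).

\subsubsection{Clustered errors}

Let $q:=\lfloor k/R^2\rfloor\ge k/(2R^2)$, $\sigma^2:=2R^2/K\le1$, and $\bar s:=\max\{1/q,\sigma/q^{1/2}\}\le1$. By considering the two cases in the maximum, we see that
\begin{equation}
q\bar s\min\{1,\bar s/\sigma^2\}\le1.\label{sbar}
\end{equation}
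Let $s$ be a power of two with $\bar s/(4R^8)\le s^2\le\bar s/R^8$. For each constraint $(f,\cI)$, give $X$ a total of $q$ independent blocks, each with rows indexed by $i\in\cI$. Row $i$ of a block is
\[
(s\omega+\xi_i)g_i+\sigma\zeta_i,\qquad g_i:=f-ie_0.
\]
Here $\omega=\pm1$ is a fair sign, drawn independently for each block, that is part of $M$. The errors are independent, with $\zeta_i\sim N(0,I_p)$ and $\xi\sim N(0,I-\iota\iota'/|\cI|)$, where $\iota$ is a vector of ones. In particular, $\sum_i\xi_i=0$. There are at most $qR$ blocks, which use at most $qR^2\le k$ rows. The eigenvalues of $\Sigma$ lie in $[\sigma^2,R^2+1]$, so $\kappa(\Sigma)\le K$.

Suppose there is no clique. Let $\|b\|_\infty=1$ and take a constraint that satisfies (\ref{violate}). In each of its blocks, form the linear combination of the entries of $Xb$ with weights $1/(g_i'b)$. These weights are at most $R$ in absolute value. The $\xi_i$ cancel, so the combination has mean $s\omega|\cI|$ and variance at most $\sigma^2|\cI|R^3$. By the Cauchy--Schwarz inequality, the contribution of the block is at least the squared mean divided by the variance, and hence at least $s^2/(\sigma^2R^3)$. Summing over the $q$ blocks gives
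\[
\delta(M,\Sigma)\ge\frac{q\bar s}{4\sigma^2R^{11}}=\frac{\max\{\sigma^{-2},q^{1/2}/\sigma\}}{4R^{11}}\ge\frac{\underline\Delta_{All}}{8R^{13}},
\]
which proves (a).

Suppose there is a clique. Consider one block with $\omega=1$, and let $i^*\in\cI$ satisfy $g_{i^*}'b^*=0$. Shift $\xi_i$ by $-s$ for $i\ne i^*$, and shift $\xi_{i^*}$ by $s(|\cI|-1)$. The shifted mean has a single nonzero row, proportional to $g_{i^*}$, so it annihilates $b^*$. The shift sums to zero and has squared length at most $s^2R^2$. Therefore the Mahalanobis distance $h$ from the block mean to the subspace of matrices that annihilate $b^*$ satisfies $h^2\le s^2R^2\le1$. The squared Mahalanobis norm of the block mean is at most $s^2R^3/\sigma^2$.

Now replace each block mean by its Mahalanobis projection onto that subspace, keeping the random signs. This defines a mixture of null distributions. Apply Lemma \ref{signs} to each standardized block and use (\ref{sbar}). For the law of $X$ relative to this mixture, we obtain
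\[
\log(1+\chi^2)\le5qR\cdot s^2R^2\min\{1,s^2R^3/\sigma^2\}\le5R^6qs^2\min\{1,s^2/\sigma^2\}\le5/R^2.
\]
So the total variation distance is at most $(e^{5/R^2}-1)^{1/2}/2\le2/R$, which proves (b). In both constructions, $M$ and $\Sigma$ have rational entries with $O(\log k+\log K)$ bits and can be written down in the stated time. $\square$

\subsection{Proof of Theorem \ref{main}}\label{a5}

Theorem \ref{bench}(a) shows that every $a>1/2$ is attained by some test. Theorem \ref{bench}(b), with $m_W$ fixed and $k\to\infty$, shows that no $a<1/2$ is attained, whatever the function $g$. This proves (a). Part (b) follows from Theorem \ref{upper} with $\eta=(1-\alpha)/2$, because $\Delta_\cC(k,\kappa)\le2k^{a_\cC(\theta)}$ for $\kappa\le k^\theta$.

For (c) and (d), the first paragraph covers the cases with $a_\cC(\theta)=1/2$. So let $\theta>1$ if $\cC=Het$ and $\theta>0$ if $\cC=All$. Suppose a test attains $a<a_\cC(\theta)$, with tolerance $\eta$ and function $g$. The classes grow with $\theta$ and $a_\cC$ is continuous, so we may assume that $\theta$ is rational. Fix an integer $d$ such that $d\theta$ is an integer, $d\min\{1,\theta/2\}\ge6$, and $d(a_\cC(\theta)-a)\ge20$.

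Take an instance of the clique problem with clique size $m_W$. Apart from trivial cases, the graph has an edge and $2\le m_W\le B$. Add isolated vertices, if needed, so that $2/R\le\eta/4$. Put
\[
k:=\max\{R,\lceil g(m_W)\rceil\}^d,\qquad K:=k^\theta.
\]
Then Proposition \ref{reduction} applies, and $R^{-19}\underline\Delta_\cC=R^{-19}k^{a_\cC(\theta)}\ge g(m_W)k^a$. Construct $(M,\Sigma)$, draw $X$, and run the test. If there is no clique, it rejects with probability at least $\alpha+\eta$. If there is one, it rejects with probability at most $\alpha+\eta/4$.

The digits of $X$ can be simulated on demand from random bits. Computing $X$ to a precision of polynomially many digits determines the digits that the test reads, unless an entry is exponentially close to a dyadic rounding boundary. Abort in that case, and also if the integer part of an entry has more than a fixed polynomial in $k$ digits. The entries of $X$ have variances between $1/K$ and $R^2+1$, so the probability of aborting can be kept below $\eta/4$ with polynomial overhead. The input length is then $\ell=k^{O(1)}$.

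The two rejection probabilities are now at least $\alpha+3\eta/4$ and at most $\alpha+\eta/2$. So $O(\eta^{-2})$ independent repetitions decide the instance with error probability at most $1/3$. In (c), $k$ and the total running time are polynomial in $B$, which contradicts Assumption NP. In (d), the total running time is $\widetilde g(m_W)B^{o(m_W)}$ for a computable $\widetilde g$, which contradicts Assumption ETH. $\square$

\subsection{Proof of Corollary \ref{feasible}}\label{a6}

By independence, $E\|\Sigma_F^{-1/2}(\widehat\Sigma/2)\Sigma_F^{-1/2}-I_{kp}\|^2\le\omega_n/4$. So with probability at least $1-\omega_n$,
\[
\Sigma_F\preceq\widehat\Sigma\preceq3\Sigma_F.
\]
Condition on a first half-sample for which this holds. If $r\ge1$, then Assumption S holds with $\widehat\Sigma$ and $M=(2Jr/n)^{1/2}M_F$. Under $H_0$ we have $M_F(1,-\gamma')'=0$, so Theorem \ref{upper}(a) gives the size bound.

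For the power bound, note that $\widehat\Sigma\in\cS_{Het}$, because $f_if_i'=x_ix_i'\otimes Z_iZ_i'$, and that $\kappa(\widehat\Sigma)\le3\kappa$. Any random vector $w$ with pd second moment matrix satisfies $(Ew)'(Eww')^{-1}Ew\le1$, so $n\ge\delta(M_F,\Sigma_F)$. For $C$ large, the assumed lower bound on $\delta(M_F,\Sigma_F)$ and (\ref{Jrange}) therefore give $n\ge6J$. Then $r\ge1$ and $2Jr\ge n/6$, so $\delta(M,\widehat\Sigma)\ge\delta(M_F,\Sigma_F)/18$. Theorem \ref{upper}(b) now applies. With clusters the argument is the same, except that only $\widehat\Sigma\in\cS_{All}$ is available. $\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics} 20, 46--63.

Andrews, D. W. K. (2017). Identification-robust subvector inference. Cowles Foundation Discussion Paper, Yale University.

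Angrist, J. D. and A. B. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{Journal of Business and Economic Statistics} 13, 225--235.

Berthet, Q. and P. Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{Conference on Learning Theory}.

Chaudhuri, S. and E. Zivot (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. \emph{Journal of Econometrics} 164, 239--251.

Chen, J., X. Huang, I. A. Kanj, and G. Xia (2006). Strong computational lower bounds via parameterized complexity. \emph{Journal of Computer and System Sciences} 72, 1346--1367.

Cygan, M., F. V. Fomin, \L. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh (2015). \emph{Parameterized Algorithms}. Springer.

De, D. and D. Kunisky (2025). Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541.

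Dufour, J.-M. and J. Jasiak (2001). Finite sample limited information inference methods for structural equations and models with generated regressors. \emph{International Economic Review} 42, 815--843.

Dufour, J.-M. and M. Taamouti (2005). Projection-based statistical inference in linear structural models with possibly weak instruments. \emph{Econometrica} 73, 1351--1365.

Dunagan, J. and S. Vempala (2008). A simple polynomial-time rescaling algorithm for solving linear programs. \emph{Mathematical Programming} 114, 101--114.

Gillis, N. and F. Glineur (2011). Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM Journal on Matrix Analysis and Applications} 32, 1149--1165.

Guggenberger, P., F. Kleibergen, and S. Mavroeidis (2019). A more powerful subvector Anderson Rubin test in linear instrumental variables regression. \emph{Quantitative Economics} 10, 487--526.

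Guggenberger, P., F. Kleibergen, and S. Mavroeidis (2024). A powerful subvector Anderson--Rubin test in linear instrumental variables regression with conditional heteroskedasticity. \emph{Econometric Theory} 40, 957--1002. arXiv:2103.11371.

Guggenberger, P., F. Kleibergen, S. Mavroeidis, and L. Chen (2012). On the asymptotic sizes of subset Anderson--Rubin and Lagrange multiplier tests in linear instrumental variables regression. \emph{Econometrica} 80, 2649--2666.

Gurvits, L. (2004). Classical complexity and quantum entanglement. \emph{Journal of Computer and System Sciences} 69, 448--484.

Hoekstra, J. and F. Windmeijer (2026). Best feasible conditional critical values for a more powerful subvector Anderson--Rubin test. arXiv:2601.17843.

Ingster, Y. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.

Karp, R. M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 85--103. Plenum.

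Leiner, J., B. Duan, L. Wasserman, and A. Ramdas (2025). Data fission: Splitting a single data point. \emph{Journal of the American Statistical Association} 120, 135--146.

Luo, Z.-Q., N. D. Sidiropoulos, P. Tseng, and S. Zhang (2007). Approximation bounds for quadratic optimization with homogeneous quadratic constraints. \emph{SIAM Journal on Optimization} 18, 1--28.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2663--2686.

Moreira, M. J., W. K. Newey, and M. Sharifvaghefi (2026). An algebraic approach to continuously updating GMM: Estimation and inference. arXiv:2609.36445.

Poljak, S. and J. Rohn (1993). Checking robust nonsingularity is NP-hard. \emph{Mathematics of Control, Signals, and Systems} 6, 1--9.

Ramdas, A., P. Gr\"unwald, V. Vovk, and G. Shafer (2023). Game-theoretic statistics and safe anytime-valid inference. \emph{Statistical Science} 38, 576--601.

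Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{Journal of Symbolic Computation} 13, 255--299.

Schlemper, G. and M. J. Moreira (2026). Confidence sets under weak identification: Theory and practice. arXiv:2604.04279.

Stock, J. H. and J. H. Wright (2000). GMM with weak identification. \emph{Econometrica} 68, 1055--1096.

Zhang, Y., M. J. Wainwright, and M. I. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{Conference on Learning Theory}.

}

\end{document}
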